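\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\Res}{\mathbf{R}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Aff}{\mathcal{L}}
\newcommand{\hS}{\hat{S}}
\newcommand{\hhS}{\widehat{\hat{S}}{}}
\newcommand{\hI}{\hat{I}}
\newcommand{\hE}{\widehat{E}}

\begin{document}

\title{A Short Proof of the Sequential Formula for the $n$-Block Feedback Capacity of AGN Channels with State Space Noise: A Linear Prediction Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Charalambous, Kourtellaris and Louka \cite{ckl} studied scalar additive Gaussian noise (AGN) channels whose noise has a finite-dimensional state space realization with a nondegenerate direct term. They showed that the Cover and Pombra $n$-block feedback capacity is determined by two difference Riccati equations (DREs), and is achieved by a linear function of a sufficient statistic plus an independent Gaussian innovation. The first part of this paper gives a shorter proof of that theorem under the same hypotheses, which allow time-varying, unstable and partially observable noise. We show that the linear prediction errors of \emph{every} feedback input of finite power, Gaussian or not, satisfy the second DRE exactly. The calculation that produces the decoder's filter is therefore also the converse, and the optimality of Gaussian inputs comes out as a consequence. The second part treats time-invariant noise whose Kalman filter converges to a stable filter, and derives the limiting rate of time-invariant strategies.
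\end{abstract}

\section{Introduction, Motivation, Main Results, and Prior Work}

\subsection{The Problem and Main Results}
The object of study is the scalar AGN channel with noiseless feedback,
\begin{align}
Y_t=X_t+V_t,\quad t=1,\ldots,n,\qquad \frac1n\sum_{t=1}^n\E\{X_t^2\}\le\kappa,\quad \kappa\ge0. \label{channel}
\end{align}
Here $X^n=(X_1,\ldots,X_n)$ is the input, $Y^n$ is the output, and $V^n$ is the Gaussian noise of Definition~\ref{def_noise}. With $H$ denoting differential entropy, the $n$-block feedback capacity is
\begin{align}
C_n^{fb}(\kappa)\triangleq\sup\big\{H(Y^n)-H(V^n)\big\}, \label{cap}
\end{align}
where the supremum is over the feedback inputs of Definition~\ref{def_input} that meet the power constraint. In \cite{ckl} it is called the $n$-finite transmission feedback information ($n$-FTFI) capacity.

{\bf Motivation.} The main theorem of \cite{ckl}, Theorem~II.3 there, reduces \eqref{cap} to the choice of one row vector and one variance per channel use. The derivations known to us replace a general input by more structured ones, justify each replacement, and then compute the Kalman filter of the final input. Our purpose is to show that the filter computation suffices, if it is carried out for the general input.

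{\bf Main Results.}

1) We prove the sequential characterization of \cite[Theorem~II.3]{ckl} for every noise of Definition~\ref{def_noise}, including the existence of an optimal input (Theorem~\ref{thm_main}). The proof consists of Lemmas~\ref{lem_noise} and~\ref{lem_key} and Appendix~\ref{app_main}. It uses orthogonal projection and the Gaussian entropy bound, and quotes no result on feedback capacity or filtering.

2) For time-invariant noise whose Kalman filter converges to a stable filter, we derive the limiting rate of time-invariant strategies given in \cite[Theorem~III.4]{ckl} (Theorem~\ref{thm_asym}). This part is not needed for 1).

\subsection{The Noise Model and the Feedback Inputs}

\begin{definition}\label{def_noise} Partially observable state space (PO-SS) noise\\
For $t=1,\ldots,n$,
\begin{align}
S_{t+1}=A_tS_t+B_tW_t,\qquad V_t=C_tS_t+N_tW_t,\qquad N_tK_{W_t}N_t^T>0. \label{poss}
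\end{align}
Here $S_t\in\mathbb R^{n_s}$, $W_t\in\mathbb R^{n_w}$, $V_t\in\mathbb R$, and the coefficients are nonrandom. The vectors $S_1\sim N(\mu_{S_1},K_{S_1})$ and $W_t\sim N(0,K_{W_t})$, $t=1,\ldots,n$, are mutually independent. Their covariances may be singular, and no stability is assumed.
\end{definition}

\begin{definition}\label{def_input} Feedback input\\
A feedback input is a square integrable sequence $X^n$, jointly distributed with $V^n$, such that
\begin{align}
\Pb_{V_t|V^{t-1},X^t}=\Pb_{V_t|V^{t-1}},\qquad t=1,\ldots,n. \label{causal}
\end{align}
\end{definition}

These are the inputs of finite power generated by arbitrary kernels $\Pb_{X_t|X^{t-1},Y^{t-1}}$. Condition \eqref{causal} holds whenever each $X_t$ is a function of $V^{t-1}$ and of one random element independent of $V^n$, such as a message. Neither terminal is told $S_1$, which is the Case~I) formulation of \cite{ckl}.

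\subsection{Approach}
Let $\hS_t=\E\{S_t|V^{t-1}\}$ be the encoder's estimate of the noise state.

{\bf Step \#1.} Take any feedback input. Let $\hE_t$ be the error of the best \emph{affine} predictor of $\hS_t$ from $Y^{t-1}$, and regress $X_t$ on $(Y^{t-1},\hE_t)$:
\begin{align*}
X_t=g_t+\Lambda_t\hE_t+Z_t,\qquad g_t\ \text{affine in }Y^{t-1}.
\end{align*}
One Gram--Schmidt step shows that the covariance of $\hE_t$ solves the second DRE, with $\Lambda_t$ and the variance of $Z_t$ as parameters. These parameters give an upper bound on the output entropy and a lower bound on the power.

{\bf Step \#2.} Both bounds are equalities when $g_t=0$ and the $Z_t$ are Gaussian, independent of each other and of the noise.

\subsection{The Cover and Pombra Formula and Related Literature}
Cover and Pombra \cite{cp} proved that \eqref{cap} may be restricted to the inputs
\begin{align}
X^n={\bf B}\big(V^n-\E\{V^n\}\big)+\overline Z^n, \label{cp_input}
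\end{align}
where sequences are read as columns, ${\bf B}$ is strictly lower triangular, and $\overline Z^n\sim N(0,\overline K)$ is independent of $V^n$. That is,
\begin{align}
C_n^{fb}(\kappa)=\max_{({\bf B},\overline K):\ \mathrm{tr}({\bf B}K_{V^n}{\bf B}^T+\overline K)\le n\kappa}\ \frac12\log\frac{\det\big(({\bf B}+{\bf I})K_{V^n}({\bf B}+{\bf I})^T+\overline K\big)}{\det K_{V^n}}. \label{cp_formula}
\end{align}
We do not assume \eqref{cp_formula}. For PO-SS noise it is part of what we prove.

When the encoder can reconstruct the noise state, inputs made of an estimation error and an independent innovation go back to Yang, Kav\v{c}i\'c and Tatikonda \cite{ykt}; see also Gattami \cite[Theorem~2]{gattami}. The proof for PO-SS noise in \cite{ckl} starts from Gaussian inputs, passes to kernels that depend on $(\hS_t,Y^{t-1})$, removes the predictable part of the input, and applies the Kalman filter.

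The simplest earlier proof known to us is that of Sabag, Kostina and Hassibi \cite{skh}, written for time-invariant vector channels; their lemma is restated in \cite[Lemma~2]{skh2}. They first restrict to Gaussian inputs. From a Gaussian input they build a second one, whose gain is a regression coefficient, and show by induction that the two systems have the same covariances. They then derive the filter of the second system. Rips and Sabag \cite[Lemma~1]{rips} make the same two replacements. The recent papers \cite{fay,su} settle a different question, namely whether the independent component can be dropped in the stationary problem.

Our ingredients have precedents. The closest is due to Kim \cite[Section~VI]{kim}. He splits an optimal stationary Gaussian input into two orthogonal parts, and notes that the output equations use the second part only through its orthogonality to the state and the past outputs. For Gaussian inputs our $\Lambda_t$ is the gain of \cite{skh}. Gattami \cite[Appendix~D]{gattami} bounds the output entropy by the variances of conditional-mean innovations, and then matches covariances. That a predictable input component wastes power appears in \cite{ykt} and \cite[Proposition~7]{liuelia}. That linear filtering needs only second moments is classical \cite{kalman,ksh}. Our contribution is to make the orthogonal splitting, with linear predictors, for an arbitrary input, so that no reduction has to precede it.

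Section~\ref{sec_main} contains the sequential characterization and Section~\ref{sec_asym} the asymptotic analysis. The proofs of the two theorems are completed in the Appendix.

\section{Sequential Characterization of the $n$-FTFI Capacity}\label{sec_main}

\subsection{Notation}
All random variables are square integrable, $K_\xi$ is the covariance of $\xi$, and $\perp$ is orthogonality in $L^2$. For a random vector $U$, let $\Aff(U)$ be the space of real affine functions of $U$; if $U$ is empty, these are the constants. The \emph{residual} $\Res\{\xi|U\}$ is $\xi$ minus its orthogonal projection on $\Aff(U)$, taken componentwise. It is linear in $\xi$ and has mean zero. We use three elementary facts.

{\bf (F1)} If $(\xi,U)$ is jointly Gaussian, then $\Res\{\xi|U\}=\xi-\E\{\xi|U\}$, and this residual is independent of $U$.

{\bf (F2)} Let $\rho=\Res\{\xi|U\}$ and $\nu=\Res\{\eta|U\}$, with $\eta$ scalar and $K_\nu>0$. Since $\Aff(U,\eta)$ is the orthogonal sum of $\Aff(U)$ and $\mathbb R\nu$,
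\begin{align*}
\Res\{\xi|U,\eta\}=\rho-G\nu,\qquad G=\E\{\rho\nu\}/K_\nu,
\end{align*}
and this residual has covariance $K_\rho-GK_\nu G^T$.

{\bf (F3)} For scalars $U_t$, the residuals $\nu_t=\Res\{U_t|U^{t-1}\}$ are orthogonal and arise from $U^n$ by a unit triangular affine map, so $\det K_{U^n}=\prod_tK_{\nu_t}$. If $U^n$ has a density, the Gaussian entropy bound \cite[Theorem~8.6.5]{ct} therefore reads
\begin{align*}
H(U^n)\le\frac12\sum_{t=1}^n\log(2\pi eK_{\nu_t}),
\end{align*}
with equality if and only if $U^n$ is Gaussian.

\subsection{Preliminary Calculations: The Two DREs}
The first lemma is the usual Kalman filter of the noise.

\begin{lemma}\label{lem_noise} The first DRE\\
Let $\hS_t=\E\{S_t|V^{t-1}\}$ and $\hI_t=V_t-\E\{V_t|V^{t-1}\}$, and let $\Sigma_t$ be the covariance of $S_t-\hS_t$. Then
\begin{align}
V_t=C_t\hS_t+\hI_t,\qquad \hS_{t+1}=A_t\hS_t+M_t\hI_t,\qquad \hS_1=\mu_{S_1}, \label{noise_filter}
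\end{align}
where
\begin{align}
K_{\hI_t}&=C_t\Sigma_tC_t^T+N_tK_{W_t}N_t^T>0,\qquad M_t=\big(A_t\Sigma_tC_t^T+B_tK_{W_t}N_t^T\big)/K_{\hI_t}, \label{noise_gain}\\
\Sigma_{t+1}&=A_t\Sigma_tA_t^T+B_tK_{W_t}B_t^T-M_tK_{\hI_t}M_t^T,\qquad\Sigma_1=K_{S_1}. \label{dre1}
\end{align}
Moreover $H(V^n)=\frac12\sum_t\log(2\pi eK_{\hI_t})$. For every feedback input, $\hI_t\sim N(0,K_{\hI_t})$ is independent of $(X^t,V^{t-1})$.
\end{lemma}
\begin{proof}
Put $D_t=S_t-\hS_t$. By (F1), and because $W_t$ is independent of $(S_t,V^{t-1})$, the residuals of $V_t$ and $S_{t+1}$ given $V^{t-1}$ are $\hI_t=C_tD_t+N_tW_t$ and $A_tD_t+B_tW_t$. Then (F2) gives \eqref{noise_gain}, \eqref{dre1} and $D_{t+1}=A_tD_t+B_tW_t-M_t\hI_t$. Subtracting the expressions for $\hI_t$ and $D_{t+1}$ from \eqref{poss} gives \eqref{noise_filter}. The entropy is (F3), and the last assertion follows from (F1) and \eqref{causal}.
\end{proof}

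In particular, the law of $Y_t$ given $Y^{t-1}$ is always a mixture of Gaussians of variance $K_{\hI_t}$. So $Y^n$ has a bounded density and finite entropy.

A \emph{strategy} is a nonrandom sequence $\theta=(\Lambda_t,K_{Z_t})_{t=1}^n$ with $\Lambda_t\in\mathbb R^{1\times n_s}$ and $K_{Z_t}\ge0$. It determines the second DRE,
\begin{align}
K_{I_t}&=(\Lambda_t+C_t)K_t(\Lambda_t+C_t)^T+K_{\hI_t}+K_{Z_t}, \label{ki}\\
F_t&=\big(A_tK_t(\Lambda_t+C_t)^T+M_tK_{\hI_t}\big)/K_{I_t}, \label{gain}\\
K_{t+1}&=A_tK_tA_t^T+M_tK_{\hI_t}M_t^T-F_tK_{I_t}F_t^T,\qquad K_1=0. \label{dre2}
\end{align}
Each $K_{t+1}$ is a Schur complement of a positive semidefinite matrix, so $K_t\succeq0$ and $K_{I_t}>0$ throughout. Define
\begin{align*}
J_n(\theta)\triangleq\frac12\sum_{t=1}^n\log\frac{K_{I_t}}{K_{\hI_t}},\qquad P_n(\theta)\triangleq\frac1n\sum_{t=1}^n\big(\Lambda_tK_t\Lambda_t^T+K_{Z_t}\big).
\end{align*}
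The next lemma supplies both directions of the main theorem.

\begin{lemma}\label{lem_key} Every feedback input satisfies the second DRE\\
For any feedback input, let $\hE_t=\Res\{\hS_t|Y^{t-1}\}$ and $I_t=\Res\{Y_t|Y^{t-1}\}$. By projecting $X_t$ on $\Aff(Y^{t-1},\hE_t)$, write
\begin{align}
X_t=g_t+\Lambda_t\hE_t+Z_t,\qquad g_t\in\Aff(Y^{t-1}),\qquad Z_t\perp\Aff(Y^{t-1},\hE_t), \label{split}
\end{align}
with any choice of $\Lambda_t$ if there are several. Let $\theta=(\Lambda_t,K_{Z_t})_{t=1}^n$. Then the covariances $K_t$ of $\hE_t$ and $K_{I_t}$ of $I_t$ are given by \eqref{ki}--\eqref{dre2}, and
\begin{gather}
I_t=(\Lambda_t+C_t)\hE_t+\hI_t+Z_t,\qquad \hE_{t+1}=A_t\hE_t+M_t\hI_t-F_tI_t, \label{errors}\\
H(Y^n)-H(V^n)\le J_n(\theta),\qquad \frac1n\sum_{t=1}^n\E\{X_t^2\}=P_n(\theta)+\frac1n\sum_{t=1}^n\E\{g_t^2\}. \label{bounds}
\end{gather}
The inequality is an equality if and only if $Y^n$ is Gaussian.
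\end{lemma}
\begin{proof}
The variables $Y^{t-1}$, $\hE_t$ and $Z_t$ are functions of $(X^t,V^{t-1})$, so $\hI_t$ is orthogonal to them by Lemma~\ref{lem_noise}. Hence $\hE_t$, $Z_t$ and $\hI_t$ are orthogonal to one another and to $\Aff(Y^{t-1})$. Taking residuals in $Y_t=X_t+C_t\hS_t+\hI_t$ and in $\hS_{t+1}=A_t\hS_t+M_t\hI_t$ gives
\begin{align*}
I_t=(\Lambda_t+C_t)\hE_t+\hI_t+Z_t,\qquad \rho_t\triangleq\Res\{\hS_{t+1}|Y^{t-1}\}=A_t\hE_t+M_t\hI_t.
\end{align*}
By orthogonality, the variance of $I_t$ is \eqref{ki}, the ratio $\E\{\rho_tI_t\}/K_{I_t}$ is \eqref{gain}, and $K_{\rho_t}=A_tK_tA_t^T+M_tK_{\hI_t}M_t^T$. So (F2) gives $\hE_{t+1}=\rho_t-F_tI_t$ and \eqref{dre2}; here $K_1=0$ because $\hS_1$ is constant. The entropy statement is (F3). The power identity is the Pythagorean theorem applied to \eqref{split}.
\end{proof}

\subsection{The Sufficient Statistic Characterization}
We can now state the theorem of Charalambous, Kourtellaris and Louka. Let $\mathcal G$ be the class of inputs generated by Gaussian kernels $\Pb_t(dx_t|\hat s_t,y^{t-1})$ with affine mean and nonrandom variance.

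\begin{theorem}\label{thm_main} The $n$-FTFI capacity for PO-SS noise \cite[Theorem~II.3]{ckl}\\
For the channel \eqref{channel} with the noise of Definition~\ref{def_noise}, every $n\ge1$ and every $\kappa\ge0$, the following are true.

(a) The supremum \eqref{cap} is attained. It is unchanged by restriction to the class $\mathcal G$, or to the inputs \eqref{cp_input}; in particular \eqref{cp_formula} holds. For an input in $\mathcal G$, the pair $(X^n,Y^n)$ is jointly Gaussian, and
\begin{align}
\Pb_t(dy_t|y^{t-1})=\int\Pb_t(dy_t|x_t,\hat s_t)\,\Pb_t(dx_t|\hat s_t,y^{t-1})\,\Pb_t(d\hat s_t|y^{t-1}) \label{mixture}
\end{align}
is Gaussian with affine mean and nonrandom variance. Here $\Pb_t(\cdot|x_t,\hat s_t)=N(x_t+C_t\hat s_t,K_{\hI_t})$.

(b) For a strategy $\theta$, let $Z_t\sim N(0,K_{Z_t})$ be independent of each other and of $V^n$, and let
\begin{align}
X_t=\Lambda_t\big(\hS_t-\hhS_t\big)+Z_t,\qquad \hhS_t\triangleq\E\{\hS_t|Y^{t-1}\}. \label{policy}
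\end{align}
This input lies in $\mathcal G$, has average power $P_n(\theta)$, and gives $H(Y^n)-H(V^n)=J_n(\theta)$. For some $\theta$ it is optimal. For every $\theta$:

(i) The innovation $I_t=Y_t-\E\{Y_t|Y^{t-1}\}$ has law $N(0,K_{I_t})$, and
\begin{align*}
I_t=Y_t-C_t\hhS_t=(\Lambda_t+C_t)\big(\hS_t-\hhS_t\big)+\hI_t+Z_t,\qquad \hhS_{t+1}=A_t\hhS_t+F_tI_t,\qquad\hhS_1=\mu_{S_1}.
\end{align*}

(ii) The error $\hE_t=\hS_t-\hhS_t$ has covariance $K_t$ given by \eqref{dre2}, also conditionally on $Y^{t-1}$, and
\begin{align*}
\hE_{t+1}=\big(A_t-F_t(\Lambda_t+C_t)\big)\hE_t+(M_t-F_t)\hI_t-F_tZ_t,\qquad\hE_1=0.
\end{align*}

(iii) $Z_t$, $\hI_t$ and $(X^{t-1},V^{t-1},Y^{t-1},\hS^t,\hhS^t)$ are mutually independent, and $I_t$ is independent of $(Y^{t-1},I^{t-1})$.

(c) With $K_{\hI_t}$ and $K_t$ determined by the two DREs \eqref{dre1} and \eqref{dre2},
\begin{align}
C_n^{fb}(\kappa)=\max_{\theta:\ P_n(\theta)\le\kappa}\ \frac12\sum_{t=1}^n\log\frac{(\Lambda_t+C_t)K_t(\Lambda_t+C_t)^T+K_{\hI_t}+K_{Z_t}}{K_{\hI_t}}. \label{formula}
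\end{align}
\end{theorem}
\begin{proof}
The converse is \eqref{bounds}. Appendix~\ref{app_main} checks that \eqref{policy} gives equality there, and reads off the remaining statements.
\end{proof}

\begin{remark} A misprint in the original statement\\
In \cite[Theorem~II.3(b)]{ckl}, $I_t$ is said to be independent of $V^{t-1}$. The intended variable is $Y^{t-1}$, as in the proof given there and in (iii) above. Indeed $\hS_t$ is a function of $V^{t-1}$, and $\E\{I_t\hS_t^T\}=(\Lambda_t+C_t)K_t$ need not vanish.
\end{remark}

\begin{remark} All optimal inputs\\
Raising $K_{Z_n}$ raises $J_n$, so every maximizer in \eqref{formula} has $P_n(\theta)=\kappa$. By \eqref{bounds}, a feedback input is thus optimal if and only if $Y^n$ is Gaussian, every $g_t$ is zero, and its strategy is a maximizer. In particular, every optimal input in $\mathcal G$ has the form \eqref{policy}.
\end{remark}

\subsection{Known Initial State and the Case II) Formulation}

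\begin{corollary} The $n$-FTFI capacity for a known initial state\\
If both terminals know that $S_1=s$, then Theorem~\ref{thm_main} holds with $\mu_{S_1}=s$ and $\Sigma_1=0$. If in addition $(s,V^{t-1})$ determines $S_t$ for all $t$, as in Case~II) of \cite{ckl}, then $\hS_t=S_t$ and $\Sigma_t=0$, and only the DRE \eqref{dre2} remains.
\end{corollary}
\begin{proof}
Given $S_1=s$, the noise is that of Definition~\ref{def_noise} with $K_{S_1}=0$. The second assertion follows from the definition of $\hS_t$.
\end{proof}

\subsection{An Example and Comments on Earlier Proofs}
Lemma~\ref{lem_key} would be false with conditional means in place of affine predictors.

\begin{example} A binary input\\
Take the autoregressive moving average noise $S_{t+1}=cS_t+W_t$, $V_t=(c-a)S_t+W_t$, with $S_1=0$ and $K_{W_t}=1$. Let $X_1=\pm1$ with equal probabilities. Then $\hS_2=W_1$ and $Y_1=X_1+W_1$. The best affine predictor of $\hS_2$ is $Y_1/2$. Its error variance is $1/2$, which is the value of $K_2$ in \eqref{dre2}. The conditional mean is $Y_1-\tanh Y_1$, and its error variance is strictly smaller.
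\end{example}

\begin{remark} What has been removed\\
With conditional means, a general input satisfies only a Riccati inequality. The proofs in \cite{ckl,skh} obtain the equation by first passing to Gaussian inputs, and then to inputs of the form \eqref{policy}. Here neither passage needs an argument of its own. We do not construct a Gaussian process with the moments of a given input and verify that it is causal. We also need no induction comparing two systems, and no pseudo-inverse or range condition when $K_t$ is singular. What is left is the derivation of the filter equations, which belong to the statement of the theorem, and one entropy inequality.
\end{remark}

\section{Asymptotic Analysis for Time-Invariant Strategies}\label{sec_asym}
Let the noise coefficients $(A,B,C,N,K_W)$ be constant. A matrix is \emph{stable} if its spectral radius is below one. A pair $\{A,C\}$ is \emph{detectable} if $A-FC$ is stable for some $F$, and $\{A,B\}$ is \emph{stabilizable} if $\{A^T,B^T\}$ is detectable. We assume:

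{\bf (N)} $\Sigma_t$ converges, and $A_0\triangleq A-MC$ is stable, where $M=\lim M_t$.

Write $\psi=\lim K_{\hI_t}$ and $r=NK_WN^T$, so that $\psi\ge r>0$. The hypotheses of \cite{ckl} are that $\{A,C\}$ is detectable and that
\begin{align*}
\big\{A-BK_WN^TC/r,\ \ B(K_W-K_WN^TNK_W/r)^{1/2}\big\}
\end{align*}
is stabilizable. By the standard convergence theorem for the Kalman filter \cite{caines,ksh}, they imply (N), with a limit that does not depend on $K_{S_1}$.

\begin{definition} Rate of time-invariant strategies\\
$C^{fb,o}(\kappa)$ is the supremum of $\lim_nJ_n/n$ over the constant strategies $(\Lambda_t,K_{Z_t})=(\Lambda,K_Z)$ for which this limit exists and $\lim_nP_n\le\kappa$.
\end{definition}

Fix such constants and put $\bar C=\Lambda+C$. Write \eqref{ki}--\eqref{dre2} as $K_{t+1}=\Phi_t(K_t)$, and let $\Phi$ be the same map with $(M,\psi)$ in place of $(M_t,K_{\hI_t})$. A solution of $K=\Phi(K)$ is \emph{stabilizing} if its gain $F$, computed as in \eqref{gain}, makes $A-F\bar C$ stable. A process is \emph{asymptotically stationary} if, for each $m$, the law of its samples at times $t,\ldots,t+m$ converges as $t\to\infty$.

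\begin{theorem}\label{thm_asym} Limiting rate of time-invariant strategies (cf.\ \cite[Theorems~III.3, III.4]{ckl})\\
Suppose that the noise is time-invariant and satisfies (N).

(a) If $K_Z=0$, then $J_n=P_n=0$. If $K_Z>0$ and $\{A,\bar C\}$ is not detectable, then $P_n\to\infty$.

(b) Let $K_Z>0$ and let $\{A,\bar C\}$ be detectable. Then $K=\Phi(K)$ has exactly one solution $K^\infty\succeq0$. It is stabilizing, and $K_t\to K^\infty$ from any $K_1\succeq0$. Under \eqref{policy}, $(X_t,I_t)$ is asymptotically stationary, and so is $(X_t,Y_t)$ if $V_t$ is.

(c) For $\kappa>0$,
\begin{align*}
C^{fb,o}(\kappa)=\sup\ \frac12\log\frac{(\Lambda+C)K^\infty(\Lambda+C)^T+\psi+K_Z}{\psi},
\end{align*}
where the supremum is over the pairs $(\Lambda,K_Z)$ of part (b) with $\Lambda K^\infty\Lambda^T+K_Z\le\kappa$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app_asym}.
\end{proof}

\begin{remark} The admissible set of \cite{ckl}\\
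The analysis in \cite{ckl} also asks that $\{A-\beta M\bar C,\ (\beta K_Z)^{1/2}M\}$ be stabilizable, where $\beta=\psi/(\psi+K_Z)$. For $K_Z>0$ this is automatic, because feedback through $M$ turns the first matrix into $A_0$. Pairs with $K_Z=0$ contribute rate zero. So (c) agrees with the formula given there. We make no claim about the limit of $C_n^{fb}(\kappa)/n$, for which see \cite{skh}.
\end{remark}

\section{Conclusion}
For PO-SS noise, the second Riccati equation of \cite{ckl} describes the linear prediction errors of every feedback input of finite power. The sequential formula for the $n$-block capacity, the sufficient statistic, and the optimality of Gaussian inputs all follow from this fact and the Gaussian entropy bound.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm_main}}\label{app_main}
Let $J^*=\sup\{J_n(\theta):P_n(\theta)\le\kappa\}$.

\emph{Step 1: the converse.} By \eqref{bounds}, the strategy of any feedback input of power at most $\kappa$ satisfies $P_n(\theta)\le\kappa$ and $H(Y^n)-H(V^n)\le J_n(\theta)$. Hence $C_n^{fb}(\kappa)\le J^*$.

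\emph{Step 2: equality.} Given $\theta$ and $Z^n$ as in (b), define successively $X_t=\Lambda_t\Res\{\hS_t|Y^{t-1}\}+Z_t$. Each $X_t$ is a zero-mean affine function of $(V^{t-1},Z^t)$. So $X^n$ is a feedback input of the form \eqref{cp_input}, and all variables are jointly Gaussian. By (F1) it is the input \eqref{policy}, and it lies in $\mathcal G$. Since $(Y^{t-1},\hE_t)$ is a function of $(V^{t-1},Z^{t-1})$, the decomposition \eqref{split} holds with the given $\Lambda_t$, $Z_t$ and with $g_t=0$. By Lemma~\ref{lem_key}, the power is $P_n(\theta)$ and $H(Y^n)-H(V^n)=J_n(\theta)$.

Thus the supremum \eqref{cap} equals $J^*$ over any class of feedback inputs that contains the inputs \eqref{policy}. This applies to all feedback inputs, to $\mathcal G$, and to \eqref{cp_input}.

\emph{Step 3: attainment.} We have $K_{V^n}\succ0$ by (F3) and \eqref{noise_gain}. So the feasible set in \eqref{cp_formula} is compact and the objective is continuous, and an optimal input exists. Its strategy attains $J^*$ by Step~1, and the corresponding input \eqref{policy} is optimal by Step~2.

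\emph{The remaining statements.} An input in $\mathcal G$ is an affine function of the noise and of independent Gaussian variables, which gives the Gaussian assertions of (a). Equation \eqref{mixture} holds because $Y_t=X_t+C_t\hS_t+\hI_t$, with $\hI_t$ independent of $(X_t,\hS_t,Y^{t-1})$.

For \eqref{policy}, (F1) identifies $I_t$ and $\hE_t$ with the residuals of Lemma~\ref{lem_key} and makes them independent of $Y^{t-1}$, hence of $I^{t-1}$. Subtracting the two equations \eqref{errors} from those for $Y_t$ and $\hS_{t+1}$ gives (i). Substituting the first into the second gives (ii). Finally, the tuple in (iii) is a function of $(V^{t-1},Z^{t-1})$, and $Z_t$, $\hI_t$, $(V^{t-1},Z^{t-1})$ are mutually independent. \qed

\subsection{Proof of Theorem~\ref{thm_asym}}\label{app_asym}
The tools are the usual monotone iteration and eigenvector test of Riccati theory \cite{ksh}; for the role of $K_Z>0$, compare \cite[Lemmas~2, 3]{gattami}.

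If $K_Z=0$, then $K_t=0$ gives $K_{I_t}=K_{\hI_t}$, $F_t=M_t$ and $K_{t+1}=0$, so $J_n=P_n=0$. From now on let $K_Z>0$. Completing the square shows that, for $K\succeq0$ and every column $F$,
\begin{align}
\Phi_t(K)\preceq(A-F\bar C)K(A-F\bar C)^T+K_{\hI_t}(M_t-F)(M_t-F)^T+K_ZFF^T, \label{square}
\end{align}
with equality at the gain \eqref{gain}. The same holds for $\Phi$. Hence these maps preserve positive semidefiniteness and order, and $Q_m\triangleq\Phi^m(0)$ increases with $m$. For fixed $m$ we have $K_{t+m}\succeq\Phi_{t+m-1}\circ\cdots\circ\Phi_t(0)$, and the right side tends to $Q_m$ as $t\to\infty$. Therefore
\begin{align}
\liminf_{t\to\infty}x^TK_tx\ge\sup_mx^TQ_mx\qquad\text{for every }x. \label{lower}
\end{align}

\emph{Step 1: if $Q_m$ is bounded, its limit $K^\infty$ is stabilizing.} By continuity $K^\infty=\Phi(K^\infty)$. With $F$ its gain and $L=A-F\bar C$,
\begin{align*}
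K^\infty=LK^\infty L^T+\psi(M-F)(M-F)^T+K_ZFF^T.
\end{align*}
Suppose $u^*L=\lambda u^*$ with $u\ne0$ and $|\lambda|\ge1$. Multiplying the identity by $u^*$ and $u$ forces $u^*F=u^*M=0$. Then $u^*A_0=\lambda u^*$, contrary to (N). So $L$ is stable, and in particular $\{A,\bar C\}$ is detectable.

\emph{Step 2: part (a).} Suppose $q=\sup_m\Lambda Q_m\Lambda^T$ is finite. Choose $\delta>0$ with $\sqrt{1+\delta}\,A_0$ stable. The bound \eqref{square} for $\Phi$, with $F=M$ and $A-M\bar C=A_0-M\Lambda$, gives
\begin{align*}
Q_{m+1}\preceq(1+\delta)A_0Q_mA_0^T+\big((1+\delta^{-1})q+K_Z\big)MM^T.
\end{align*}
So $Q_m$ is bounded, and $\{A,\bar C\}$ is detectable by Step~1. Without detectability we must have $q=\infty$, and \eqref{lower} with $x=\Lambda^T$ gives $P_n\to\infty$.

\emph{Step 3: convergence and part (c).} Let $\{A,\bar C\}$ be detectable. Any $F$ with $A-F\bar C$ stable bounds $Q_m$ through \eqref{square}, so Step~1 applies. Using the gain of $K^\infty$ in \eqref{square},
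\begin{align*}
K_{t+1}-K^\infty\preceq L(K_t-K^\infty)L^T+\Delta_t,\qquad\Delta_t\to0.
\end{align*}
Since $L$ is stable, iteration gives $\limsup_tx^TK_tx\le x^TK^\infty x$ for all $x$. With \eqref{lower}, this proves $K_t\to K^\infty$ from any $K_1\succeq0$. The same argument with $\Phi_t=\Phi$, started at any positive semidefinite solution, proves uniqueness. Part (c) follows from (a) by taking Ces\`aro means. The pair $(0,\kappa)$ is admissible and has positive rate, so pairs with $K_Z=0$ may be discarded.

\emph{Step 4: asymptotic stationarity.} By \eqref{errors}, $(X_{t+j},I_{t+j})_{j=0}^m$ is a linear function of the independent centered Gaussian variables $\hE_t$, $\hI_{t+j}$, $Z_{t+j}$, $0\le j\le m$. The coefficients and covariances converge, so its law converges.

If $V_t$ is asymptotically stationary, its variance is bounded. Then so is the covariance $\Pi_t$ of $\hS_t$, because $\hS_{t+1}=A_0\hS_t+MV_t+(M_t-M)\hI_t$. If $u^*A=\lambda u^*$ with $u\ne0$ and $|\lambda|\ge1$, then \eqref{noise_filter} gives $u^*\Pi_{t+1}u\ge u^*\Pi_tu+K_{\hI_t}|u^*M_t|^2$. This forces $u^*M=0$ and $u^*A_0=\lambda u^*$, contrary to (N). Hence $A$ is stable, and $\hhS_t$ converges in law by Theorem~\ref{thm_main}(b)(i). It is independent of the variables listed above. Adding it to that list and using $Y_t=C\hhS_t+I_t$ proves the claim for $(X_t,Y_t)$. \qed

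\end{document}
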